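# Optimal concentration inequalities for stochastic deep neural networks and vector-valued martingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caprio and Mukherjee showed that the layers of a stochastic deep neural network concentrate around their means if they are bounded, or if after centering they form a martingale with bounded increments. We look for the best possible inequalities under the same hypotheses. For bounded layers we find the exact bound. For vector-valued martingales with increments of norm at most $M$, we determine the optimal confidence radius to within $2M$, at every depth, width $p\ge2$ and confidence level. It is given by a simple random walk crossing a square-root boundary. We also obtain exact asymptotics of the optimal tail from the central to the large deviation range, and a sharp inequality for continuous martingales. Earlier bounds lose a constant factor in the moderate range, and a factor of order $\sqrt L$ in the large deviation range at depth $L$.

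## 1. Introduction

A stochastic deep neural network (SDNN) has random weights, biases or activations. Its $l$-th layer returns a random vector $\nu^{(l)}$, and an error bar for the network requires a bound on the distance between $\nu^{(l)}$ and its mean. Caprio and Mukherjee [3, Proposition 1] gave such bounds for arbitrary architectures, under either of two hypotheses.

If $\|\nu^{(l)}\|\le\xi$, then [3, Theorem 4 and Corollary 5] give

$$P\big(\|\nu^{(l)}-\mathbb E\nu^{(l)}\|\ge \xi t\big)\le 2e^{-t^2/2}.\tag{1}$$

If the centered layers form a weak martingale with increments of norm at most $M$, then [3, Corollary 15], read in units of $M$, gives

$$P\big(\|\nu^{(L)}-\mathbb E\nu^{(L)}\|\ge Mt\big)<2\exp\Big(1-\frac{(t-1)^2}{2L}\Big).\tag{2}$$

We ask for the smallest possible right-hand sides. For (1) the answer is elementary. For (2) the question is that of the optimal vector-valued Azuma–Hoeffding inequality, and it takes up most of the paper.

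### 1.1. Previous work

Inequality (1) comes from the norm-sub-Gaussian bounds of Jin et al. [8], and (2) from Hayes [7]. Kallenberg and Sztencel [10] reduced such martingale problems to the plane. Pinelis [12] proved the bound $2e^{-t^2/(2L)}$ for the probability in (2). The strongest bounds we know of are due to Juškevičius and Šileikis [9]:

$$\frac{2e^3}{9}\,P\big(|G|\ge t/\sqrt L\big)\qquad\text{and}\qquad 2e^{-Lh(t/L)}.\tag{3}$$

Here $G$ is standard normal and $h(u)=\frac12[(1+u)\ln(1+u)+(1-u)\ln(1-u)]$. Their results also cover unequal bounds on the increments.

For real-valued martingales the extremal problem is solved. Bentkus [1] showed that the stopped simple random walk maximizes the one-sided tail at integer thresholds, and Dzindzalieta [5] treated all thresholds; see also Kato [11].

In the plane, a martingale can increase its norm deterministically by moving orthogonally to its position. This tangential motion appears in [6]. Cox and Robinson [4] showed that switching between radial and tangential motion solves certain time-homogeneous control problems. Our extremal martingales use these two motions, with a switching boundary that depends on time.

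### 1.2. Contributions

We first state the results informally.

**Proposition 1.** *The best bound in (1) has a closed form, and it is attained in width two.*

This is Theorem 3.

**Proposition 2.** *Up to a shift of the threshold by $2M$, the worst case in (2) is the following martingale. It runs a simple random walk until orthogonal steps alone suffice to reach the threshold, and it takes orthogonal steps from then on.*

This is Theorem 4, our main result. Theorem 5 removes the shift at large thresholds. Together they give the optimal tail up to a factor $1+o(1)$ for all $t=o(L)$, and for all integers $t\le L$ of the parity of $L$ (Corollary 6). Theorem 7 treats small unequal increments and continuous depth.

The upper bounds follow the supersolution method of Burkholder and Bentkus. The one-step inequality for convex functions of $\|z\|^2$ is essentially the argument of [9, Lemma 6]. This convexity is not preserved by averaging over a random sign, and [9] therefore works with functions whose second derivative is convex. The new ingredient here is a cone of quadratic splines that is preserved both by this averaging and by truncation at a moving boundary.

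Section 2 states the inequalities, Section 3 applies them to ReLU networks, and Section 4 concludes. Appendix A constructs the splines, and Appendix B contains the proofs.

### 1.3. Notation

The norm is Euclidean. A *unit very-weak martingale* is a sequence $Z_0=0,Z_1,\dots,Z_L$ in $\mathbb R^p$ with

$$\mathbb E[Z_l\mid Z_{l-1}]=Z_{l-1},\qquad \|Z_l-Z_{l-1}\|\le1 .$$

Under the hypothesis of (2), $Z_l=(\nu^{(l)}-\mathbb E\nu^{(l)})/M$ is such a sequence. For real $t$ put

$$D_L(t)=\sup P(\|Z_L\|\ge t),$$

where the supremum is over all these sequences and all $p$.

Our lower bounds use ordinary martingales in $\mathbb R^2$. So the results remain true if $p\ge2$ is fixed, or if only weak or ordinary martingales are allowed. For an ordinary martingale, stopping at the threshold shows that also $P(\max_{l}\|Z_l\|\ge t)\le D_L(t)$.

We write $S_l=\varepsilon_1+\dots+\varepsilon_l$ for the simple symmetric random walk, and $W$ for a standard real Brownian motion.

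## 2. Concentration inequalities

### 2.1. Bounded layers

**Theorem 3.** *If $\|\nu^{(l)}\|\le\xi$ with $\xi>0$, then*

$$P\big(\|\nu^{(l)}-\mathbb E\nu^{(l)}\|\ge\xi t\big)\le
\begin{cases}1,&0\le t\le1,\\ 1-\sqrt{1-t^{-2}},&1\le t\le\sqrt2,\\ 1-t/2,&\sqrt2\le t\le2,\\ 0,&t\ge2.\end{cases}$$

*For each $t$, equality holds for some layer of width two.*

For example, at $t=\sqrt2$ the optimal value is about $0.293$, while (1) gives about $0.736$.

### 2.2. Martingale layers

Define

$$R_L=\max_{0\le l\le L}\sqrt{S_l^2+L-l}.$$

**Theorem 4.** *For every $L\ge1$ and every real $t$,*

$$P(R_L\ge t)\;\le\; D_L(t)\;\le\; P(R_L>t-2).$$

*In particular, under the hypothesis of (2),*

$$P\big(\|\nu^{(L)}-\mathbb E\nu^{(L)}\|\ge Mt\big)\le P(R_L>t-2).$$

For $0<\delta<1$, let $q_L(\delta)=\inf\{t:P(R_L\ge t)\le\delta\}$. By Theorem 4, the smallest radius that has confidence $1-\delta$ for all these networks lies between $Mq_L(\delta)$ and $Mq_L(\delta)+2M$. The radius is at least $M\sqrt L$, while the error $2M$ depends on neither $L$ nor $\delta$. No constant below $1$ can replace the shift $2$ (Remark 11).

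In the large deviation range, a bounded shift changes the probability by a constant factor. The next theorem avoids this loss. Put

$$Q_L(t)=P(|S_L|\ge t)+P(|S_L|>t).$$

**Theorem 5.** *Let $t$ be an integer with $2\le t\le L$, $t^2\ge L$ and $t\equiv L\pmod2$. Then*

$$Q_L(t)-\tfrac12Q_L(t)^2\le P(R_L\ge t)\le D_L(t)\le\frac{t^2-1}{t^2+t-1-L}\,Q_L(t).$$

### 2.3. Large depth

For $x\ge0$ define

$$\Psi(x)=P\Big(\max_{0\le u\le1}\,(W_u^2+1-u)\ge x^2\Big),$$

and put $\Psi(x)=1$ for $x<0$. Then $\Psi=1$ on $(-\infty,1]$. For $x>1$, Brownian scaling gives

$$\Psi(x)=P\Big(\theta\le\frac1{x^2-1}\Big),\qquad \theta=\inf\{u:|W_u|=\sqrt{1+u}\}.\tag{4}$$

The passage time $\theta$ was studied by Breiman [2] and Shepp [13].

**Corollary 6.** *As $L\to\infty$, the following hold.*

1. *$D_L(x\sqrt L)\to\Psi(x)$ uniformly in $x$.*
2. *Let $0\le t_L\le L$. If $t_L=o(L)$, or if every $t_L$ is an integer of the parity of $L$, then $D_L(t_L)\sim P(R_L\ge t_L)$. If in addition $t_L/\sqrt L\to\infty$, then $D_L(t_L)\sim Q_L(t_L)$.*
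3. *If $t_L\equiv L\pmod 2$ and $t_L/L\to u\in(0,1)$, then*

$$D_L(t_L)\sim\frac2u\sqrt{\frac{2}{\pi L(1-u^2)}}\;e^{-Lh(t_L/L)}.$$

Part 3 improves the second bound in (3) by a factor of order $\sqrt L$, with the exact constant. Part 2 and the normal approximation of binomial tails give $D_L(t)\sim2P(|G|\ge t/\sqrt L)$ for $\sqrt L\ll t\ll L^{2/3}$. In this range the true constant is therefore $2$, against $2e^3/9\approx4.46$ in (3).

Part 1 shows that the stopped simple random walk is not extremal, even asymptotically. At $x=1$ it reaches the threshold with limiting probability about $0.63$, whereas $\Psi(1)=1$.

The function $\Psi$ is also the optimal bound when only the total variance is controlled and the increments are small.

**Theorem 7.**

1. *For every $\delta>0$ there is $\epsilon>0$, independent of $L$ and $p$, with the following property. Let $Z$ be a martingale in $\mathbb R^p$ with $Z_0=0$, whose increments satisfy $\|d_l\|\le\epsilon$ and $\sum_{l\le L}\mathbb E[\|d_l\|^2\mid\mathcal F_{l-1}]\le1$. Then $P(\max_l\|Z_l\|\ge x)\le\Psi(x)+\delta$ for all $x$.*
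2. *Let $M_1,\dots,M_L>0$ with $\sum M_l^2=1$. As $\max_lM_l\to0$, the supremum of $P(\|Z_L\|\ge x)$ over Euclidean martingales with $Z_0=0$ and $\|d_l\|\le M_l$ tends to $\Psi(x)$.*
3. *Let $Z$ be a continuous martingale in $\mathbb R^p$ with $Z_0=0$ and $\sum_i\langle Z^i\rangle_\infty\le1$. Then $P(\sup_u\|Z_u\|\ge x)\le\Psi(x)$ for all $x$. For each $x>1$, equality is attained in $\mathbb R^2$.*

## 3. Application: stochastic feedforward ReLU networks

Consider $\nu^{(l)}=\max\{A^{(l)}\nu^{(l-1)}+b^{(l)},0\}$, with a coordinatewise maximum and a fixed input $\nu^{(0)}$.

The lower bounds above are realized within this class when, as in [3], the parameters may depend on those of earlier layers. Given a unit martingale $Z$ in $\mathbb R^2$, take $\nu^{(0)}=LM(1,1)$, $A^{(l)}=I$ and $b^{(l)}=M(Z_l-Z_{l-1})$. No preactivation is negative, so $\nu^{(l)}-\mathbb E\nu^{(l)}=MZ_l$.

For independent layers, the upper bounds hold without a martingale hypothesis and for arbitrary widths.

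**Proposition 8.** *Suppose that the pairs $(A^{(l)},b^{(l)})$ are integrable and independent across $l$, with $\mathbb E\|A^{(l)}\|_{\rm op}\le1$. Suppose that for an independent copy $(\tilde A^{(l)},\tilde b^{(l)})_l$ of the parameters,*

$$\|(A^{(l)}-\tilde A^{(l)})\nu^{(l-1)}+b^{(l)}-\tilde b^{(l)}\|\le M\quad\text{a.s., for all } l.$$

*Then $P(\|\nu^{(L)}-\mathbb E\nu^{(L)}\|\ge Mt)\le D_L(t)\le P(R_L>t-2)$.*

## 4. Conclusion

Under the first hypothesis of [3] we have found the optimal inequality exactly. Under the second we have found it up to two increments in the threshold.

Three questions remain open. The first is the exact value of $D_L(t)$ at finite depth; for small $L$, the bounds (3) can be smaller than that of Theorem 4. The second is the asymptotic constant when $t$ is proportional to $L$ but does not lie in $L+2\mathbb Z$; there, Corollary 6 and monotonicity give only the order. The third is a non-asymptotic version of Theorem 4 for unequal bounds on the increments.

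## Appendix A. A cone of quadratic splines

A *step* is a random vector $Y$ with $\mathbb EY=0$ and $\|Y\|\le1$.

**Lemma 9.** *Let $F_0,\dots,F_L:[0,\infty)\to[0,1]$ be Borel functions with $F_0=1$ on $[t,\infty)$. Suppose that $\mathbb EF_k(\|z+Y\|)\le F_{k+1}(\|z\|)$ for all $k<L$, all vectors $z$ and all steps $Y$. Then $D_L(t)\le F_L(0)$.*

*Proof.* Conditionally on $Z_{l-1}$, the increment $Z_l-Z_{l-1}$ is a step. Hence $\mathbb EF_{L-l}(\|Z_l\|)$ is nonincreasing in $l$. ∎

For $r\ge0$ put $Tf(r)=\frac12[f(r+1)+f(|r-1|)]$. Define $\phi_0(r)=r^2+1$ and, for integers $m\ge1$,

$$\phi_m(r)=\frac{m+1}2(r-m+1)_+^2-\frac{m-1}2(r-m-1)_+^2 .$$

These functions are $C^1$, and $\phi_1(r)=r^2$. For all $m\ge0$,

$$\phi_m(r)=0\quad(0\le r\le m-1),\qquad \phi_m(r)=r^2-m^2+1\quad(r\ge m+1).\tag{5}$$

For $m\ge2$ and $|r-m|\le1$ we have $\phi_m'(r)/(2r)=\frac{m+1}{2}\big(1-\frac{m-1}r\big)$, which increases from $0$ to $1$. So every $\phi_m$ is a nondecreasing convex function of $r^2$. Moreover,

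$$T\phi_0=\phi_1+2,\qquad T\phi_m=\frac{m+1}{2m}\phi_{m-1}+\frac{m-1}{2m}\phi_{m+1}\quad(m\ge1).\tag{6}$$

This is immediate for $m\le1$. For $m\ge2$, both sides equal

$$\frac{m+1}4(r-m+2)_+^2+\frac12(r-m)_+^2-\frac{m-1}4(r-m-2)_+^2.$$

For an integer $a\ge1$, let $\mathcal C_a$ be the cone of nonnegative combinations of the constant $1$ and of those $\phi_m$ with $0\le m\le a-1$ and $m\equiv a-1\pmod2$. Note that $\mathcal C_a\subset\mathcal C_{a+2}$.

Let $a\ge2$ and $f\in\mathcal C_a$. The *chord of $f$ at level $a$* is the affine function $\lambda$ with $\lambda(r^2)=f(r)$ for $r=a-2$ and $r=a$. It is nondecreasing and depends linearly on $f$. By (5), the chord of $\phi_{a-1}$ is

$$y\mapsto\frac{a}{2(a-1)}\big(y-(a-2)^2\big).\tag{7}$$

Define the *truncation* $\hat f$ and the *successor* $g$ of $f$ at level $a$ by

$$\hat f(r)=\begin{cases}f(r),&r\le a,\\ \lambda(r^2),&r\ge a,\end{cases}\qquad\quad
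g(r)=\begin{cases}Tf(r),&r\le a-1,\\ \lambda(r^2+1),&r\ge a-1.\end{cases}$$

In each definition, the two formulas agree at the common endpoint. The function $\hat f$ is nondecreasing.

**Lemma 10.** *The successor $g$ belongs to $\mathcal C_{a-1}$. Moreover, $\mathbb E\hat f(\|z+Y\|)\le g(\|z\|)$ for every $z$ and every step $Y$.*

*Proof.* By linearity, it suffices to check the first claim on generators. It is clear for $f=1$. If $f=\phi_m$ with $m\le a-3$, then $f(r)=\lambda(r^2)$ for all $r\ge a-2$. So $g=Tf$ everywhere, and (6) applies.

Let $f=\phi_{a-1}$. We claim that $g=\frac a{2(a-1)}\phi_{a-2}$. On $[0,a-1]$ this follows from (6), because $\phi_a$ vanishes there. On $[a-1,\infty)$ it follows from (5) and (7).

For the second claim put $r=\|z\|$ and $U=r^2+1+2\langle z,Y\rangle$. Then

$$\|z+Y\|^2\le U,\qquad (r-1)^2\le U\le(r+1)^2,\qquad \mathbb EU=r^2+1.$$

If $r\le a-1$, then $\|z+Y\|\le a$. Monotonicity and convexity in the squared variable give

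$$\mathbb E\hat f(\|z+Y\|)\le\mathbb Ef(\sqrt U)\le Tf(r).$$

If $r\ge a-1$, then $\|z+Y\|\ge a-2$. By convexity, $\hat f(s)\le\lambda(s^2)$ for all $s\ge a-2$. So the expectation is at most $\mathbb E\lambda(U)=\lambda(r^2+1)$. ∎

## Appendix B. Proofs

**Proof of Theorem 3.** Take $\xi=1$ and write $\nu=\nu^{(l)}$. For $t\le1$, a symmetric unit vector gives equality.

Let $t>1$, $\mu=\|\mathbb E\nu\|$ and $q=1-\mu$. The variable $U=1+\mu^2-2\langle\nu,\mathbb E\nu\rangle$ satisfies

$$\|\nu-\mathbb E\nu\|^2\le U,\qquad q^2\le U\le(2-q)^2,\qquad \mathbb EU=q(2-q).$$

The probability therefore vanishes unless $q\le2-t$. In that case, Markov's inequality for $U-q^2$ bounds it by

$$J(q)=\frac{2q(1-q)}{t^2-q^2}.$$

This settles $t\ge2$, so let $1<t<2$.

The derivative $J'(q)$ has the sign of $t^2-2qt^2+q^2$. This expression decreases on $[0,1]$, vanishes at $q_*=1/(1+\sqrt{1-t^{-2}})$, and equals $2(t-1)(t^2-2)$ at $q=2-t$. Hence the maximum of $J$ on $[0,2-t]$ is $J(q_*)=1-\sqrt{1-t^{-2}}$ if $t\le\sqrt2$, and $J(2-t)=1-t/2$ otherwise.

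For equality, let $q$ be the maximizer, $\mu=1-q$, and $c=1-(t^2-q^2)/(2\mu)\in[-1,1)$. Let $\nu=(1,0)$ with probability $1-J(q)$, and let $\nu=(c,\pm\sqrt{1-c^2})$ with probability $J(q)/2$ each. The mean is $(\mu,0)$, and the last two points are at distance $t$ from it. ∎

**Proof of Theorem 4.** The case $t\le0$ is trivial, so let $t>0$.

*Lower bound.* Let $\tau$ be the first $l\le L$ with $S_l^2+L-l\ge t^2$, and $\tau=\infty$ if there is none. Put $Z_l=(S_l,0)$ for $l\le\tau$. For $l>\tau$ put $Z_l=Z_{l-1}+\varepsilon_ln(Z_{l-1})$, where $n(z)$ is a unit vector orthogonal to $z$. This is a martingale with increments of norm one. On $\{\tau\le L\}=\{R_L\ge t\}$ we have $\|Z_L\|^2=S_\tau^2+L-\tau\ge t^2$.

*Upper bound.* Since $R_L\ge\sqrt L$, we may assume $t\ge\sqrt L+2$. For $0\le k\le L$, let $\beta_k=\sqrt{t^2-k}$, and let $a_k$ be the largest integer with

$$a_k\le\beta_k,\qquad a_k\equiv L-k\pmod2.$$

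We have $\beta_L^2\ge8$, and $\beta_k^2\ge9$ for $k<L$. Since $a_L$ is even, it follows that $a_k\ge2$ for all $k$. From $\beta_k-1\le\beta_{k+1}\le\beta_k$ we get $a_{k+1}=a_k\pm1$.

*Step 1: construction.* We construct $f_k\in\mathcal C_{a_k}$ whose chord $\lambda_k$ at level $a_k$ satisfies

$$\lambda_k(\beta_k^2)=1.\tag{8}$$

The chord (7) is positive for $y\ge a^2$, so a positive multiple of $\phi_{a_0-1}$ serves as $f_0$.

Given $f_k$, let $g_k$ be its successor at level $a_k$. By Lemma 10, $g_k\in\mathcal C_{a_k-1}\subset\mathcal C_{a_{k+1}}$. Since $\beta_{k+1}\ge a_k-1$,

$$g_k(\beta_{k+1})=\lambda_k(\beta_{k+1}^2+1)=1.$$

Now $g_k$ is convex in $r^2$ and $\beta_{k+1}\ge a_{k+1}$. So the chord of $g_k$ at level $a_{k+1}$ is at most $1$ at the point $\beta_{k+1}^2$. Hence there is $\gamma_k\ge0$ for which

$$f_{k+1}=g_k+\gamma_k\,\phi_{a_{k+1}-1}\in\mathcal C_{a_{k+1}}$$

satisfies (8).

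*Step 2: the supersolution property.* Let $\hat f_k$ be the truncation at level $a_k$, and put $F_k=\min\{\hat f_k,1\}$. By (8) and monotonicity,

$$F_k=f_k\ \text{ on }[0,a_k],\qquad F_k=1\ \text{ on }[\beta_k,\infty).$$

On $[0,a_{k+1}]$ we have $\hat f_{k+1}=f_{k+1}\ge g_k$. On $[a_{k+1},\beta_{k+1}]$, the function $\hat f_{k+1}$ is affine in $r^2$ and $g_k$ is convex in $r^2$. Since $\hat f_{k+1}\ge g_k$ at both endpoints, this holds on the whole interval. Therefore $F_{k+1}\ge\min\{g_k,1\}$ everywhere. As $\beta_0=t$, Lemmas 9 and 10 give $D_L(t)\le F_L(0)$.

*Step 3: the value at the origin.* Let $r\le a_{k+1}-2$. Then $\phi_{a_{k+1}-1}(r)=0$ and $r\le a_k-1$, so

$$F_{k+1}(r)=g_k(r)=Tf_k(r)=TF_k(r).\tag{9}$$

Let $\sigma$ be the first $l\le L$ with $|S_l|\ge a_{L-l}$, and $\sigma=\infty$ if there is none. Both $S_l$ and $a_{L-l}$ have the parity of $l$, so $|S_l|\le a_{L-l}-2$ for $l<\sigma$. By (9), the process $F_{L-l}(|S_l|)$ stopped at $\sigma$ is a martingale. Its final value is at most $1$. That value is $0$ if $\sigma=\infty$, because $F_0$ vanishes on $[0,a_0-2]$. Thus $F_L(0)\le P(\sigma\le L)$.

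Finally, if $\sigma=l\le L$, then $|S_l|+2>\beta_{L-l}$. By the triangle inequality in the plane,

$$t<\sqrt{(|S_l|+2)^2+L-l}\le\sqrt{S_l^2+L-l}+2\le R_L+2 .$$

Hence $D_L(t)\le P(R_L>t-2)$. ∎

**Remark 11.** Let $L\ge3$ and $0<\epsilon<1$. Run a simple random walk for $L-1$ steps. Then move outward by $1-\epsilon$ with probability $1/(2-\epsilon)$, and by $1$ in the opposite direction otherwise. This gives

$$D_L(L-\epsilon)\ge\frac{2^{2-L}}{2-\epsilon}>2^{1-L}=P\Big(R_L>\sqrt{(L-1)^2+1}\Big).$$

Letting $\epsilon\to0$ and $L\to\infty$ shows that the shift in Theorem 4 cannot be smaller than $1$.

**Proof of Theorem 5.** *Lower bound.* By reflection, the walk visits $t$ by time $L$ with probability $Q_L(t)/2$, and likewise for $-t$. By the strong Markov property, it visits both with probability at most $2(Q_L(t)/2)^2$. Since $R_L\ge\max_l|S_l|$, the first inequality follows. The second is in Theorem 4.

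*Upper bound.* Put $\rho=(t+1)/(t-1)$. Let $\psi\in C^1(\mathbb R)$ vanish on $(-\infty,t-2]$, with $\psi'$ affine between consecutive points of $t+2\mathbb Z$ and

$$\psi'(t)=1,\qquad \psi'(t+2j)=(\rho-1)\rho^{j-1}\quad(j\ge1).$$

Integration gives $\psi(t)=1$ and $\psi(t+2j)=\rho^j+\rho^{j-1}$ for $j\ge1$.

Write $\Lambda f=tf''-f'$. For an integer $m\equiv t+1\pmod2$,

$$\Lambda\psi(m)=\frac{(t-1)\psi'(m+1)-(t+1)\psi'(m-1)}2=\frac{t-1}2\big(\mathbf 1_{\{m=t-1\}}-\mathbf 1_{\{m=t+1\}}\big).\tag{10}$$

Let $V_k(r)=\mathbb E\psi(S_k+r)+\mathbb E\psi(S_k-r)$. This function is even, $C^1$, and quadratic between consecutive points of $t+k+2\mathbb Z$. Also $V_{k+1}=TV_k$. For odd $k$, (10) and $\psi'\ge0$ give

$$\begin{aligned}\Lambda V_k(t)&=\mathbb E\Lambda\psi(S_k+t)+\mathbb E\Lambda\psi(S_k-t)+2\,\mathbb E\psi'(S_k-t)\\
&\ge\tfrac{t-1}2\big[P(S_k=-1)-P(S_k=1)+P(S_k=2t-1)-P(S_k=2t+1)\big]\ge0.\end{aligned}\tag{11}$$

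Now set $a_k=t$ for even $k$ and $a_k=t+1$ for odd $k$. We construct $f_k\in\mathcal C_{a_k}$ such that $f_k=V_k$ on $[0,a_k]$ and $f_{k+1}\ge g_k$, where $g_k$ is the successor of $f_k$ at level $a_k$.

Take $f_0=\phi_{t-1}/(2t)$, which equals $(r-t+2)_+^2/4=V_0(r)$ on $[0,t]$. Given $f_k$, we have $V_{k+1}=Tf_k=g_k$ on $[0,a_k-1]$. If $k$ is odd, take $f_{k+1}=g_k\in\mathcal C_t$.

If $k$ is even, then $V_{k+1}-g_k$ is $C^1$, vanishes on $[0,t-1]$, and is quadratic on $[t-1,t+1]$. So it equals $w\phi_t$ on $[0,t+1]$ for some real $w$. Near $t$ the function $g_k$ is affine in $r^2$, so $\Lambda g_k(t)=0$. Since $\Lambda\phi_t(t)=t^2-1>0$, inequality (11) gives $w\ge0$. Take $f_{k+1}=g_k+w\phi_t\in\mathcal C_{t+1}$.

Lemma 10 with $Y=0$ gives $f_{k+1}(t)\ge g_k(t)\ge f_k(t)$, so $f_k(t)\ge1$ for all $k$. Hence $F_k=\min\{\hat f_k,1\}$ equals $1$ on $[t,\infty)$, and $F_{k+1}\ge\min\{g_k,1\}$ everywhere. Lemmas 9 and 10 yield

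$$D_L(t)\le V_L(0)=2\,\mathbb E\psi(S_L)=\sum_{j\ge0}\rho^jv_j,$$

where $v_j=P(|S_L|=t+2j)+P(|S_L|=t+2j+2)$. Note that $\sum_jv_j=Q_L(t)$.

For $t\le r\le L$ with $r\equiv L\pmod 2$,

$$\frac{P(S_L=r+2)}{P(S_L=r)}=\frac{L-r}{L+r+2}\le\omega:=\frac{L-t}{L+t+2}.\tag{12}$$

Thus $\sum_{i\ge j}v_i\le\omega^jQ_L(t)$. Also $\rho\omega<1$, because $t^2+t-1>L$. Summation by parts gives

$$\sum_{j\ge0}\rho^jv_j\le Q_L(t)\Big(1+\sum_{j\ge1}(\rho^j-\rho^{j-1})\omega^j\Big)=\frac{1-\omega}{1-\rho\omega}\,Q_L(t)=\frac{t^2-1}{t^2+t-1-L}\,Q_L(t).$$

∎

**Proof of Corollary 6.** The time $\theta$ in (4) is finite by the law of the iterated logarithm. It has no atoms, because $P(W_u^2=1+u)=0$. So $\Psi$ is continuous, and it is positive because $\Psi(x)\ge P(|W_1|\ge x)$.

By Donsker's theorem, $R_L/\sqrt L$ converges in law to $\max_{u\le1}\sqrt{W_u^2+1-u}$. The limit law is continuous, so the tails converge uniformly. Theorem 4 now gives part 1.

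For part 2, pass to a subsequence along which $t_L/\sqrt L\to x\in[0,\infty]$. If $x<\infty$, both $D_L(t_L)$ and $P(R_L\ge t_L)$ tend to $\Psi(x)>0$. If $x=\infty$, then $Q_L(t_L)\to0$ by Chebyshev's inequality, and Theorem 5 settles the case $t_L\equiv L\pmod 2$.

It remains to treat $x=\infty$ with $t_L=o(L)$. Choose an integer $t\equiv L\pmod2$ with $t\le t_L<t+2$. By monotonicity and the previous case, it suffices to show that $Q_L(t+2)\sim Q_L(t)$. The difference $Q_L(t)-Q_L(t+2)$ equals $v_0$. By the identity in (12), $v_j/v_0\to1$ for each fixed $j$. So $v_0=o(Q_L(t))$, as required.

For part 3, (12) and dominated convergence give

$$Q_L(t_L)\sim2P(S_L=t_L)\Big(1+2\sum_{j\ge1}\Big(\frac{1-u}{1+u}\Big)^j\Big)=\frac2u\,P(S_L=t_L).$$

Part 2 and Stirling's formula finish the proof. ∎

**Proof of Theorem 7.** *Upper bounds.* Fix $\eta\in(0,1)$, and put $\epsilon=\eta^2$ and $n=\lceil(1+\sqrt\eta)/\eta^2\rceil$. In discrete time, keep $Z$ constant after time $L$. In continuous time, $Z$ is bounded in $L^2$. So $Z_\infty$ exists in both cases.

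Let $\tau_0=0$. Let $\tau_j$ be the first time after $\tau_{j-1}$ at which $\|Z-Z_{\tau_{j-1}}\|\ge\eta$, and $\tau_j=\infty$ if there is none. Then $N_j=Z_{\tau_j}$ is a martingale whose increments have norm at most $\eta+\eta^2$. We claim that

$$\sum_{j\le n}\|N_j-N_{j-1}\|^2\le1+K\quad\text{for some } K\text{ with }\ \mathbb EK^2\le9\eta^2.\tag{13}$$

In discrete time, put $H_l=Z_{l-1}-Z_{\tau_{j-1}}$ for $\tau_{j-1}<l\le\tau_j$. This process is predictable and $\|H_l\|\le\eta$. The sum in (13) equals $\sum_l\zeta_l$, where

$$\zeta_l=\mathbf 1_{\{l\le\tau_n\}}\big(2\langle H_l,d_l\rangle+\|d_l\|^2\big).$$

We have $\sum_l\mathbb E[\zeta_l\mid\mathcal F_{l-1}]\le1$ and $|\zeta_l|\le3\eta\|d_l\|$. So (13) holds with $K=\sum_l(\zeta_l-\mathbb E[\zeta_l\mid\mathcal F_{l-1}])$. In continuous time, put $H_u=Z_u-Z_{\tau_{j-1}}$ on $(\tau_{j-1},\tau_j]$. Itô's formula gives (13) with $K=2\int_0^{\tau_n}\langle H_u,dZ_u\rangle$.

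On $\{\tau_n<\infty\}$, the sum in (13) is at least $n\eta^2\ge1+\sqrt\eta$. Hence $P(\tau_n<\infty)\le9\eta$. On $\{\tau_n=\infty\}$ we have $\sup\|Z\|\le\max_{j\le n}\|N_j\|+\eta$. Therefore

$$P(\sup\|Z\|\ge x)\le D_n\Big(\frac{x-\eta}{\eta+\eta^2}\Big)+9\eta.$$

As $\eta\to0$ we have $\sqrt n(\eta+\eta^2)\to1$. By Corollary 6, the right-hand side tends to $\Psi(x)$ uniformly in $x$. This proves the upper bounds in all three parts.

*Lower bounds.* For part 2, use the martingale from the lower bound of Theorem 4, with step lengths $M_l$. For $x\ge0$ it reaches $x$ on the event

$$\max_l\Big[\Big(\sum_{i\le l}M_i\varepsilon_i\Big)^2+\sum_{i>l}M_i^2\Big]\ge x^2 .$$

By the invariance principle for triangular arrays, the probability of this event tends to $\Psi(x)$.

For part 3, let $x>1$ and identify $\mathbb R^2$ with $\mathbb C$. Let $\tau$ be the first $u\le1$ with $W_u^2+1-u=x^2$, and put $Z_u=W_u$ up to time $\min\{\tau,1\}$. For $\tau\le u\le1$ put

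$$r_u=\sqrt{x^2-1+u},\qquad Z_u=\operatorname{sgn}(W_\tau)\,r_u\exp\Big(i\int_\tau^u\frac{dW_s}{r_s}\Big).$$

Keep $Z$ constant after time $1$. By Itô's formula, $dZ_u=i(Z_u/|Z_u|)\,dW_u$ on $[\tau,1]$. So $Z$ is a continuous martingale with total quadratic variation $1$. It satisfies $|Z_1|=x$ on $\{\tau\le1\}$, an event of probability $\Psi(x)$. ∎

**Proof of Proposition 8.** Let $\Phi_l(v)$ be the expected output when $v$ is fed to layer $l+1$, with $\Phi_L(v)=v$. The ReLU is $1$-Lipschitz, so by independence $\Phi_l$ has Lipschitz constant at most $\prod_{j>l}\mathbb E\|A^{(j)}\|_{\rm op}\le1$.

The sequence $\Phi_l(\nu^{(l)})$ is the Doob martingale of $\nu^{(L)}$. Let $\tilde\nu^{(l)}$ be obtained from $\nu^{(l-1)}$ with the parameters $(\tilde A^{(l)},\tilde b^{(l)})$. The $l$-th increment of the martingale is the average of $\Phi_l(\nu^{(l)})-\Phi_l(\tilde\nu^{(l)})$ over these parameters, so its norm is at most $M$. The claim follows from the definition of $D_L$ and Theorem 4. ∎
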